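# Maximum likelihood estimation for a sub-ballistic random walk in a misspecified random environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transient one-dimensional random walk in an i.i.d. environment, with zero speed, is observed until it hits a distant site. The law of the environment is fitted by maximum likelihood in a model that does not contain it. We show that the estimator need not have any pseudo-true value. In every model, its support asymptotically solves a quantization problem for a measure that keeps fluctuating. When $m\ge2$ atoms are fitted to a non-arithmetic law with more than $m$ support points and exponent $\kappa<1$, the estimator converges in law to an explicit random limit, whose distribution has no atom. Almost surely it does not converge. It can even, infinitely often and with non-vanishing probability, describe a walk that is ballistic in the opposite direction. For the Temkin model we obtain the limiting distribution function and the exact set of limit points. A small modification of the estimator removes these effects and is eventually inactive when a finitely supported model is correct.

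*Key words:* Maximum likelihood estimation, Misspecified model, Quantization, Random walk in random environment, Stable random measure, Sub-ballistic random walk.
*MSC 2020:* Primary 62M05, 62F12; secondary 60K37, 62F35.

---

Let $\omega=(\omega_x)_{x\in\mathbb Z}$ be i.i.d. with law $\nu^\star$ on $(0,1)$. Given $\omega$, the walk $X$ starts from $0$ and steps from $x$ to $x+1$ with probability $\omega_x$, and to $x-1$ otherwise. We write $\mathbb P$ for the law of $\omega$, $P_\omega$ for the quenched law and $\mathbf P$ for the annealed law. Set
$$\rho_x=\frac{1-\omega_x}{\omega_x},\qquad T_n=\inf\{t:X_t=n\}.$$
If $\mathbb E\log\rho_0<0$, the walk tends to $+\infty$, and Solomon (1975) found two regimes.

- (a1) *Ballistic.* If $\mathbb E\rho_0<1$, then $T_n/n$ has a finite limit.
- (a2) *Sub-ballistic.* If $\mathbb E\rho_0\ge1$, then $T_n/n\to\infty$.

In the second regime the positive root $\kappa$ of $\mathbb E\rho_0^\kappa=1$, when it exists, is at most $1$.

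The maximum likelihood estimator (MLE) of $\nu^\star$ from the path up to $T_n$ was studied in the ballistic regime by Comets et al. (2014) and Falconnet, Loukianova and Matias (2014). Falconnet, Gloter and Loukianova (2014) treated the sub-ballistic regime under an integrability assumption on differences of log-likelihoods. They found that the Temkin model, whose support is unknown, violates this assumption. There the MLE is still consistent and the Fisher information is infinite, so the violation seems to be an advantage.

In all these works the model contains $\nu^\star$. We ask *what the MLE estimates when it does not*. Diel and Lerasle (2018) remark that misspecification had been left aside, and turn to nonparametric methods. To our knowledge the misspecified MLE has not been studied since.

The classical answer (Huber, 1967; White, 1982) is that the MLE approaches a pseudo-true value, the Kullback–Leibler projection of the truth on the model. This reasoning applies to a ballistic walk, because the divergence per site is finite. For a sub-ballistic walk the answer is different. The fitted support is decided by the few deepest traps met so far, and each new record trap can overturn it. For example, fit two atoms to a walk in a Beta environment with $\kappa<1$. The MLE converges in law to a non-degenerate limit. Almost surely, *every* pair $a_1<1/2<a_2$ is a limit point of the fitted atoms. With probability bounded away from zero, the fitted law has negative speed.

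We build on several earlier ideas. For the recurrent walk and a correct finitely supported model, Comets et al. (2016) identified the leading term of the log-likelihood that we use in Proposition 2.2. Its limit is random there too, but its maximizer is the true support. Comets, Loukianov and Loukianova (2022) obtained the limit in law of the environment seen by the recurrent walk. The Poisson structure of deep traps in the transient case is well known (Enriquez et al., 2013; Peterson and Samorodnitsky, 2013). Our trap profile is the tail process of Basrak and Kevei (2022), and Proposition 2.3 is a measure-valued relative of their limit theorems. Statistics with random limits also occur in heavy-tailed time series (Davis and Resnick, 1996). The main new ingredients here are the set of limit points in Proposition 2.4 and the uniqueness of the random minimizer in Proposition 2.6. We do not determine the limit in law for arithmetic environments with $\kappa<1$, although the non-convergence results cover them.

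Section 1 defines the estimator and recalls the associated branching process. Section 2 contains the results and two examples. The proofs are in Section 3.

## 1. Maximum likelihood estimator in a misspecified model

The first assumption is always in force. The second is used only where stated.

**Assumption I.** We have $\mathbb E|\log\rho_0|<\infty$ and $\mathbb E\log\rho_0<0$. For some $\kappa\in(0,1]$, $\mathbb E\rho_0^\kappa=1$ and $\mathbb E[\rho_0^\kappa\log^+\rho_0]<\infty$.

**Assumption II.** We have $\kappa<1$, and the law of $\log\rho_0$ is not carried by any lattice $h\mathbb Z$.

Supports are closed subsets of $[0,1]$. We put $K=\operatorname{supp}\nu^\star$. By Assumption I, $K$ meets both $(0,1/2)$ and $(1/2,1)$.

Let $L^n_x$ be the number of steps from $x$ to $x-1$ before $T_n$. For a probability measure $\nu$ on $[0,1]$, set
$$\ell_n(\nu)=\sum_{x=0}^{n-1}\phi_\nu(L^n_{x+1},L^n_x),\qquad \phi_\nu(u,v)=\log\int a^{u+1}(1-a)^v\,\nu(\mathrm da).\tag{1}$$

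**Definition 1.1.** A *model* is a non-empty family $\mathcal M$ of probability measures on $(0,1)$. An MLE is a measurable choice $\hat\nu_n\in\mathcal M$ with $\ell_n(\hat\nu_n)\ge\sup_{\mathcal M}\ell_n-1$. Its support is denoted by $\hat S_n$.

The criterion of Falconnet, Gloter and Loukianova differs from $\ell_n$ by a term that does not depend on $\nu$, so their estimator is covered.

By Kesten, Kozlov and Spitzer (1975), the sequence $(\omega_{n-k},L^n_{n-k})_{1\le k\le n}$ has the law of $(\omega_k,Z_k)_{1\le k\le n}$, where $Z$ is the following branching process with immigration. It starts from $Z_0=0$. Given $\omega$ and the past, $Z_k$ is a sum of $Z_{k-1}+1$ independent geometric variables with law $\omega_k(1-\omega_k)^i$, $i\ge0$. These have mean $\rho_k$ and variance $\rho_k+\rho_k^2$.

Under $\mathbf P$, $Z$ is a Markov chain with positive kernel $Q^\star(u,v)=\binom{u+v}{v}e^{\phi_{\nu^\star}(u,v)}$. It is positive recurrent (Comets et al., 2014, Theorem 4.5), and its invariant law satisfies
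$$\pi^\star([u,\infty))=\mathbb E\,(1-1/\Sigma)^u,\qquad \Sigma=\sum_{k\ge0}\rho_1\cdots\rho_k.\tag{2}$$
We write $\tilde\pi^\star(u,v)=\pi^\star(u)Q^\star(u,v)$.

For $x\ge1$, the quantity $x^\kappa\mathbb P(\Sigma>x)$ stays between two positive constants, and it converges as $x\to\infty$ in the non-arithmetic case (Kesten, 1973; Grincevičius, 1975; Goldie, 1991). The expectation in (2) equals $\int_0^1u(1-s)^{u-1}\mathbb P(\Sigma>1/s)\,\mathrm ds$. Hence
$$\pi^\star([u,\infty))\asymp u^{-\kappa},\qquad\text{and under Assumption II}\quad u^\kappa\pi^\star([u,\infty))\to c_\star\in(0,\infty).\tag{3}$$
In particular $\pi^\star$ has infinite mean.

## 2. Convergence in law and oscillation results

For a finite measure $\xi$ on $[0,1]$ we write $\xi(f)=\int f\,\mathrm d\xi$, $|\xi|=\xi(1)$ and $\bar\xi=\xi/|\xi|$. Probability measures carry the weak topology, and non-empty compact subsets of $[0,1]$ carry the Hausdorff distance. Both spaces are compact.

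### 2.1 Results for an arbitrary model

A site $0\le x<n$ is visited $N^n_x=L^n_{x+1}+1+L^n_x$ times before $T_n$. The environment, weighted by the time spent at each site, is described by
$$\Lambda_n=\sum_{x=0}^{n-1}N^n_x\,\delta_{\omega_x},\qquad t_n=|\Lambda_n|,\qquad M_n=\Lambda_n/t_n.$$
Call a measure *balanced* if it gives integral zero to $w\mapsto 2w-1$. Let $\mathcal B$ be the set of balanced probability measures on $K$.

Let $d(w|a)=w\log\frac wa+(1-w)\log\frac{1-w}{1-a}$. For a finite measure $\mu$ and a compact set $S$, define
$$D(\mu,S)=\int\min_{a\in S}d(w|a)\,\mu(\mathrm dw),\qquad \Phi(\mu)=\inf_{\nu\in\mathcal M}D(\mu,\operatorname{supp}\nu).\tag{4}$$
We say that $S$ is *$\mu$-optimal* if it is a limit of supports of members of $\mathcal M$ and $D(\mu,S)\le\Phi(\mu)$.

We next describe a deep trap. Under a law $\mathbb Q$, let $(\omega_k)_{k\in\mathbb Z}$ be independent, with law $\nu^\star$ for $k\ge1$ and with the tilted law $(\frac{1-w}{w})^\kappa\nu^\star(\mathrm dw)$ for $k\le0$. Define $\Pi_0=1$ and $\Pi_k=\rho_k\Pi_{k-1}$ for $k\in\mathbb Z$. Under the tilted law $\log\rho$ has a finite positive mean, so $\Pi_k$ decays exponentially in both directions. Set
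$$W_j=\sum_{k>j}(\Pi_{k-1}+\Pi_k)\,\delta_{\omega_k},\qquad \Sigma_\kappa=\sum_{k\in\mathbb Z}\Pi_k^\kappa,\qquad V=\Sigma_\kappa^{-1/\kappa}\,W_{-\infty}.\tag{5}$$
The measure $V$ is balanced, because
$$(\Pi_{k-1}+\Pi_k)(2\omega_k-1)=\Pi_{k-1}-\Pi_k.\tag{6}$$
We shall see that $\mathbb E_{\mathbb Q}|V|^\kappa\le2$. For $\kappa<1$, let $(y_i)$ be a Poisson process on $(0,\infty)$ with intensity $\kappa y^{-\kappa-1}\mathrm dy$, marked by independent copies $V_i$ of $V$. Then
$$\Lambda=\sum_iy_iV_i\quad\text{is finite, and}\quad M=\Lambda/|\Lambda|\in\mathcal B.\tag{7}$$
For $\kappa=1$, put $\mu^\circ(\mathrm dw)=\nu^\star(\mathrm dw)/(2w)$, which belongs to $\mathcal B$.

**Theorem 2.1.** *Let $\mathcal M$ be any model.*

i) *Almost surely, for every $\mu\in\mathcal B$ some subsequence of $\hat S_n$ converges to a $\mu$-optimal set. Every limit point of $\hat S_n$ is $\mu$-optimal for some $\mu\in\mathcal B$.*

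ii) *If $\kappa<1$ and $\hat S_n$ converges in probability to a deterministic set, this set is $\mu$-optimal for all $\mu\in\mathcal B$ simultaneously.*

iii) *Under Assumption II, every subsequential limit in law of $(M_n,\hat S_n)$ is a pair $(M,S)$ in which $S$ is almost surely $M$-optimal.*

iv) *If $\kappa=1$, the distance from $\hat S_n$ to the family of $\mu^\circ$-optimal sets tends to zero in probability.*

By compactness, the theorem is an immediate consequence of the next three propositions, proved in Sections 3.2 to 3.4.

**Proposition 2.2.** *The set of pairs $(\mu,S)$ such that $S$ is $\mu$-optimal is closed. Almost surely it contains every limit point of $(M_n,\hat S_n)$.*

**Proposition 2.3.** *Under Assumption II, $M_n\to M$ in law. If $\kappa=1$, then $M_n\to\mu^\circ$ in probability.*

**Proposition 2.4.** *Almost surely, the set of limit points of $(M_n)$ is exactly $\mathcal B$. If $\kappa<1$, then $\liminf_n\mathbf P(M_n\in U)>0$ for every open set $U$ that meets $\mathcal B$.*

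### 2.2 Results for models with finitely many atoms

Let $m\ge2$, and let $\mathcal M_m$ consist of all laws carried by at most $m$ points of $(0,1)$. For $S=\{a_1<\dots<a_m\}\subset(0,1)$ and a probability vector $p$, set
$$g_{S,p}=\phi_{\sum_jp_j\delta_{a_j}}-\max_j\phi_{\delta_{a_j}},\qquad\text{so that}\quad\log\min_jp_j\le g_{S,p}\le0.\tag{8}$$
We show in Section 3.6 that $p\mapsto\tilde\pi^\star(g_{S,p})$ has a unique maximizer $p(S)$. Put $\nu_S=\sum_jp_j(S)\delta_{a_j}$. The following is our main result.

**Theorem 2.5.** *Let $\mathcal M=\mathcal M_m$ and suppose that $\nu^\star\notin\mathcal M_m$.*

i) *Almost surely $\hat\nu_n$ does not converge. Its limit points include $\nu_S$ for every $m$-point set $S\subset K\cap(0,1)$ with $\min S<1/2<\max S$, and each such $\nu_S$ has support exactly $S$. If $\kappa<1$, then $\liminf_n\mathbf P(\hat\nu_n\in U)>0$ for every neighbourhood $U$ of such a $\nu_S$.*

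ii) *Under Assumption II, $\hat\nu_n$ converges in law to $\nu_{S(M)}$, where $S(M)$ is the $M$-optimal set. Moreover $\mathbf P(\nu_{S(M)}=\nu)=0$ for every fixed $\nu$.*

Thus the limiting atoms are random, while the limiting weights are a deterministic function of the atoms. Point ii) rests on the next statement, proved in Section 3.5.

**Proposition 2.6.** *In the setting of Theorem 2.5 ii), there is almost surely exactly one $M$-optimal set $S(M)$. It consists of $m$ points of $(0,1)$, and its law has no atom.*

Some assumption is needed for uniqueness. If $K=\{w,1/2,1-w\}$ and $m=2$, every balanced measure is symmetric, and $M$ has two optimal sets. The proof shows that supports of this arithmetic form are the only exception.

**Corollary 2.7.** *Let $\mathcal M=\mathcal M_m$ and suppose that $1/2$ is an interior point of $K$. Let $F_n$ be the event that a walk in an i.i.d. environment with law $\hat\nu_n$ has strictly negative speed. Then almost surely $F_n$ occurs infinitely often. If $\kappa<1$, then $\liminf_n\mathbf P(F_n)>0$.*

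### 2.3 A modified estimator

The remedy is a uniform noise component, a device from cluster analysis (Banfield and Raftery, 1993). Let $\lambda$ be the uniform law on $(0,1)$ and
$$\mathcal M^+=\{(1-\eta)\nu+\eta\lambda:\ \nu\in\mathcal M,\ 0\le\eta\le1\}.$$
Set $\tilde\nu_n=\hat\nu_n$ if $\ell_n(\hat\nu_n)\ge\sup_{\mathcal M^+}\ell_n-\sqrt n$. Otherwise let $\tilde\nu_n$ be an MLE in $\mathcal M^+$. The Kullback–Leibler divergence per site is $\mathcal K(\nu)=\tilde\pi^\star(\phi_{\nu^\star}-\phi_\nu)\in[0,\infty]$.

**Theorem 2.8.**

i) *For any model, almost surely every limit point of $\tilde\nu_n$ minimizes $\mathcal K$ over the weak closure of $\mathcal M^+$, and this minimum is finite.*

ii) *If $\nu^\star\in\mathcal M\subset\mathcal M_m$, then almost surely $\tilde\nu_n=\hat\nu_n$ for all large $n$.*

In a correct finitely supported model, $\tilde\nu_n$ therefore keeps whatever rate of convergence the MLE has.

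### 2.4 Examples

**Example 1 (Beta environment).** Let $\nu^\star$ be the Beta$(\alpha,\beta)$ law with $\beta<\alpha\le\beta+1$. Then $\kappa=\alpha-\beta$, the tilted law is Beta$(\beta,\alpha)$, and $K=[0,1]$. Assumption II holds when $\alpha<\beta+1$. Theorem 2.5 and Corollary 2.7 with $m=2$ give the statements made in the introduction.

**Example 2 (Temkin model).** Fix $p\in(0,1/2)$ and a compact interval $\Theta\subset(0,1/2)$. The model consists of the laws $p\delta_a+(1-p)\delta_{1-a}$ with $a\in\Theta$. Let $\hat a_n$ be the MLE of $a$ and let $\mathrm{pr}$ be the nearest-point projection on $\Theta$. Put $\gamma(w)=\min(w,1-w)$, and define the compact interval $I=\{\mu(\gamma):\mu\in\mathcal B\}$.

**Proposition 2.9.** *In Example 2, suppose that $K$ has at least three points.*

(a) *The interval $I$ has positive length. Almost surely the set of limit points of $\hat a_n$ is $\mathrm{pr}(I)$.*

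(b) *Under Assumption II, $\hat a_n\to\mathrm{pr}(M(\gamma))$ in law. The law of $M(\gamma)$ is continuous and has support $I$. With $c_\pm(z)=\mathbb E_{\mathbb Q}[(V(\gamma-z))_\pm^\kappa]$,*
$$\mathbf P(M(\gamma)\le z)=\frac12+\frac1{\pi\kappa}\arctan\Big(\frac{c_-(z)-c_+(z)}{c_-(z)+c_+(z)}\,\tan\frac{\pi\kappa}2\Big).\tag{9}$$

(c) *If $\kappa=1$, then $\hat a_n\to\mathrm{pr}\big(\tfrac12\mathbb E\min(1,\rho_0)\big)$ in probability.*

Formula (9) is a relative of the generalized arcsine laws of Lamperti (1958). The interval $I$ depends on $\nu^\star$ only through its support. For instance, take a Temkin law with parameter $a^\star<p$ and replace a proportion $\varepsilon$ of the sites by fair ones. Then $I=[a^\star,1/2]$, however small $\varepsilon>0$ is.

## 3. Proofs

The letters $c,C$ denote positive constants that may change from line to line. We write $\operatorname{dist}$ for the Wasserstein-1 distance on probability measures on $[0,1]$, and $\|\cdot\|$ for the total variation norm. For non-zero finite measures,
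$$\operatorname{dist}(\bar\xi,\bar\xi')\le2\|\xi-\xi'\|/|\xi|.\tag{10}$$

### 3.1 Preliminaries

Let $\mathbf P_u$ be the annealed law of the branching process started from $Z_0=u$. Set
$$\sigma=\inf\{k\ge1:Z_k=0\},\qquad N_k=Z_{k-1}+1+Z_k,\qquad\Xi=\sum_{k=1}^\sigma N_k\delta_{\omega_k},\qquad\bar\sigma=\mathbf E_0\sigma<\infty.$$

By transience, $L^n_x$ increases to a finite limit $L_x$. Letting $n\to\infty$ in the branching representation shows that $(\omega_x,L_x)_{x\ge0}$ is the stationary version of $(\omega_k,Z_k)$, read backwards. The zeros $r_0<r_1<\cdots$ of $(L_x)_{x\ge0}$ therefore cut this sequence into i.i.d. cycles, and $r_j/j\to\bar\sigma$ almost surely.

After time $T_{r_j}$ the walk never goes to the left of $r_j$. Hence $L^n_x=L_x$ for $x\le r_j\le n$, and
$$\Lambda_{r_j}=\Lambda_{r_0}+\Xi_1+\dots+\Xi_j,\tag{11}$$
where the $\Xi_i$ are i.i.d. with the law of $\Xi$ under $\mathbf P_0$. Also, $\Lambda_n$ is non-decreasing in $n$.

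Let $\tilde\pi_n$ be the empirical law of the pairs $(L^n_{x+1},L^n_x)$, $0\le x<n$. Put $\chi(u,v)=\log(u+v+2)$.

**Lemma 3.1.** *Almost surely $t_n/n\to\infty$, and the following holds. Whenever $g_n\to g$ pointwise in $[-\infty,\infty)$ on $\mathbb Z_+^2$ and $g_n\le C\chi$, we have $\limsup_n\tilde\pi_n(g_n)\le\tilde\pi^\star(g)$.*

*Proof.* We have $L^n_x=L_x$ for all but $o(n)$ sites $x\le n$. By the ergodic theorem, $\tilde\pi_n\to\tilde\pi^\star$ pointwise. Since $\pi^\star$ has infinite mean, Fatou's lemma gives $t_n/n\to\infty$. From $L^n_x\le L_x$ and (3) we get $\limsup\tilde\pi_n(\chi)\le\tilde\pi^\star(\chi)<\infty$. Now apply Fatou's lemma to $(C\chi-g_n)\tilde\pi_n$. ∎

The measures $W_0$ and $W_1$ of (5) involve only $\omega_1,\omega_2,\dots$, so they have the same joint law under $\mathbb P$ and $\mathbb Q$.

**Lemma 3.2.** *As $u\to\infty$, in $\mathbf P_u$-probability,*
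$$\sum_{k\ge1}\big|u^{-1}N_k\mathbf 1_{\{k\le\sigma\}}-(\Pi_{k-1}+\Pi_k)\big|\to0.$$

*Proof.* Write $Z_k=Y_k+Z'_k$, where $Y$ counts the descendants of the $u$ initial individuals and $Z'$ has law $\mathbf P_0$. As $Y_k=0$ for $k\ge\sigma$,
$$N_k\mathbf 1_{\{k\le\sigma\}}=Y_{k-1}+Y_k+(Z'_{k-1}+1+Z'_k)\mathbf 1_{\{k\le\sigma\}}.$$
For each $k$, $E_\omega|Y_k/u-\Pi_k|$ tends to $0$ by the law of large numbers and is at most $2\Pi_k$. So its sum over $k$ tends to $0$.

Let $k_u=\lceil\log^2u\rceil$. Then $P_\omega(Y_{k_u}>0)\le u\Pi_{k_u}\to0$ almost surely. By positive recurrence, $Z'$ vanishes somewhere in $[k_u,2k_u]$ with probability tending to one. Hence $\mathbf P_u(\sigma\le2k_u)\to1$. Invariance of $\pi^\star$ gives
$$\mathbf P_0(Z_k>\sqrt u)\le\pi^\star((\sqrt u,\infty))/\pi^\star(0)\le Cu^{-\kappa/2}.$$
With probability tending to one, the terms involving $Z'$ therefore sum to at most $2k_u(2\sqrt u+1)=o(u)$. ∎

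**Lemma 3.3.** *For all $\mu\in\mathcal B$ and $\varepsilon,R>0$,*
$$\mathbb P\big(|W_0|>R,\ \operatorname{dist}(\bar W_0,\mu)<\varepsilon\big)>0.$$
*The law of $\bar V$ has support $\mathcal B$.*

*Proof.* Balanced measures with finite support in $K\cap(0,1)$ are dense in $\mathcal B$: discretize, then restore the balance with a small extra mass. From such a measure, repeatedly subtract the largest possible multiple of a balanced two-point measure. We may thus assume that $\mu=\sum_iq_i\mu_i$ is a finite convex combination, where $\mu_i$ is the balanced law on $\{b_i,b_i'\}\subset K\cap(0,1)$, and either $b_i<1/2<b_i'$ or $b_i=b_i'=1/2$.

Given a large $R'$, build a deterministic word $\omega_1,\dots,\omega_l$ in stages. In stage $i$, append $b_i$ if the current value of $\Pi$ is at most $1$, and $b_i'$ otherwise. End the stage when its weights $\Pi_{k-1}+\Pi_k$ sum to at least $q_iR'$.

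Throughout, $\Pi_k\in[1/C,C]$ with $C$ independent of $R'$. So each stage ends, and its weighted measure has mass $q_iR'+O(1)$. By (6), this measure gives integral $O(1)$ to $2w-1$. It therefore equals $q_iR'\mu_i+O(1)$, and the whole word has measure $R'\mu+O(1)$.

With positive probability, the first $l$ values of the environment are as close to this word as we wish. Independently of them, $|W_l|/\Pi_l$ has the law of $|W_0|$, so it is at most a median of $|W_0|$ with probability at least $1/2$. Taking $R'$ large and using (10) proves the first claim. The second follows because $W_{-\infty}-W_0$ is finite and independent of $W_0$. ∎

### 3.2 Proof of Proposition 2.2

Put $\hat\omega_x=(L^n_{x+1}+1)/N^n_x$ and $\hat M_n=t_n^{-1}\sum_{x<n}N^n_x\delta_{\hat\omega_x}$. Construct the walk from an infinite sequence of coin tosses at each site. Let $B_x(j)$ count the right steps among the first $j$ tosses at $x$. The variables
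$$G_x=\sup_{j\ge1}j^{-2/3}|B_x(j)-j\omega_x|$$
are i.i.d., and have all moments by Hoeffding's inequality. Hölder's inequality and Lemma 3.1 give, almost surely,
$$\operatorname{dist}(\hat M_n,M_n)\le\frac1{t_n}\sum_{x<n}G_x(N^n_x)^{2/3}\le\Big(\frac1{t_n}\sum_{x<n}G_x^3\Big)^{1/3}\to0.\tag{12}$$

Let $h_S(w)=\min_{a\in S}[-w\log a-(1-w)\log(1-a)]$. Then $D(\mu,S)=\mu(h_S)-\mu(H)$, where $H$ is the binary entropy. Replacing $\log$ by $\log(\cdot+\varepsilon)$ and letting $\varepsilon\downarrow0$ exhibits $(\mu,S)\mapsto\mu(h_S)$ as an increasing limit of continuous functions. So $D$ is lower semicontinuous.

Next, $\Phi(\mu)=\inf_FD(\mu,F)$, where $F$ ranges over the non-empty finite subsets of $(0,1)\cap\operatorname{supp}\nu$, $\nu\in\mathcal M$. Each $h_F$ is continuous, so $\Phi$ is upper semicontinuous. This proves closedness.

By (1), $\ell_n(\hat\nu_n)\le-t_n\hat M_n(h_{\hat S_n})$. Fix $\nu$ and $F$ as above, and $\delta>0$. For each $a\in F$, the set $\{b:b\ge e^{-\delta}a,\ 1-b\ge e^{-\delta}(1-a)\}$ has positive $\nu$-mass. Hence
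$$\ell_n(\nu)\ge-t_n\big(\hat M_n(h_F)+\delta\big)-Cn.$$
It follows that
$$\hat M_n(h_{\hat S_n})\le\hat M_n(h_F)+\delta+(Cn+1)/t_n.$$
By (12) and Lemma 3.1, every limit point $(\mu,S)$ satisfies $D(\mu,S)\le D(\mu,F)+\delta$. Take the infimum over $F$ and $\delta$. ∎

### 3.3 Proof of Proposition 2.3

We use a telescoping device familiar for heavy-tailed Markov chains (see Mikosch and Wintenberger, 2014). Let $f\ge0$ be continuous and $\Xi^{(k)}=\sum_{k<i\le\sigma}N_i\delta_{\omega_i}$. Then
$$1-e^{-\Xi(f)/x}=\sum_{k=0}^{\sigma-1}\big(e^{-\Xi^{(k+1)}(f)/x}-e^{-\Xi^{(k)}(f)/x}\big).$$
Under $\mathbf P_0$, the mean number of times $0\le k<\sigma$ with $Z_k=u$ is $\bar\sigma\pi^\star(u)$. The Markov property gives
$$\mathbf E_0\big[1-e^{-\Xi(f)/x}\big]=\bar\sigma\sum_u\pi^\star(u)\Delta(u,x),\qquad\Delta(u,x)=\mathbf E_u\big[e^{-\Xi^{(1)}(f)/x}-e^{-\Xi(f)/x}\big].\tag{13}$$
By Jensen's inequality under $P_\omega$,
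$$0\le\Delta(u,x)\le\mathbb E\min\{1,\|f\|_\infty(u+1)(1+\rho_0)/x\}.\tag{14}$$
Together with (3), this gives for $x\ge2$
$$\mathbf E_0\big[1-e^{-|\Xi|/x}\big]\le\begin{cases}Cx^{-\kappa},&\kappa<1,\\ Cx^{-1}\log x,&\kappa=1.\end{cases}\tag{15}$$

*The case of Assumption II.* By (3) and (14),
$$x^\kappa\sum_{u+1\le\varepsilon x}\pi^\star(u)\Delta(u,x)\le C\,\mathbb E\min\{(1+\rho_0)^\kappa,\ \varepsilon^{1-\kappa}(1+\rho_0)\},$$
which tends to $0$ with $\varepsilon$. If $x\to\infty$ and $u/x\to y>0$, Lemma 3.2 gives $\Delta(u,x)\to\mathbb E[e^{-yW_1(f)}-e^{-yW_0(f)}]$. Moreover $\Delta\le1$, and on $(\varepsilon,\infty)$ the measures $x^\kappa\sum_u\pi^\star(u)\delta_{(u+1)/x}$ converge weakly to $c_\star\kappa y^{-\kappa-1}\mathrm dy$. Since $\int_0^\infty(1-e^{-by})\kappa y^{-\kappa-1}\mathrm dy=\Gamma(1-\kappa)b^\kappa$, we obtain
$$x^\kappa\,\mathbf E_0\big[1-e^{-\Xi(f)/x}\big]\to\bar\sigma c_\star\Gamma(1-\kappa)\,\mathbb E\Psi,\qquad\Psi=W_0(f)^\kappa-W_1(f)^\kappa.\tag{16}$$

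To identify $\mathbb E\Psi$, let $\vartheta$ be the shift on environments. For each $j\in\mathbb Z$, the sequence $\vartheta^j\omega$ has law $\mathbb Q$ under $\Pi_j^\kappa\,\mathrm d\mathbb Q$. This is immediate from the definition of $\mathbb Q$, and is an instance of the time-change formula of Basrak and Segers (2009). We also have
$$W_{-\infty}(f)^\kappa=\sum_j\Pi_j^\kappa\,\Psi\circ\vartheta^j,\qquad 1/\Sigma_\kappa=(\Pi_{-j}^\kappa/\Sigma_\kappa)\circ\vartheta^j.$$
Therefore
$$\mathbb E_{\mathbb Q}V(f)^\kappa=\sum_j\mathbb E_{\mathbb Q}\big[\Psi\,\Pi_{-j}^\kappa/\Sigma_\kappa\big]=\mathbb E\Psi.$$
In particular $\mathbb E_{\mathbb Q}|V|^\kappa\le\mathbb E(1+\rho_0)^\kappa\le2$. By Campbell's formula, $\mathbf Ee^{-\Lambda(f)}=\exp(-\Gamma(1-\kappa)\mathbb E\Psi)$.

By (16), for $t>0$ the Laplace functional of $(c_\star n)^{-1/\kappa}\sum_{j\le tn/\bar\sigma}\Xi_j$ tends to $(\mathbf Ee^{-\Lambda(f)})^t$. By (11), $\Lambda_n-\Lambda_{r_0}$ eventually lies between the sums with $t=1-\varepsilon$ and $t=1+\varepsilon$. Hence $(c_\star n)^{-1/\kappa}\Lambda_n\to\Lambda$ in law. As $|\Lambda|>0$, we get $M_n\to M$ in law.

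*The case $\kappa=1$.* We have
$$\mathbf E_u\big[N_1f(\omega_1)e^{-\Xi(f)/x}\big]\le x\Delta(u,x)\le\mathbf E_u[N_1f(\omega_1)]=2(u+1)\mu^\circ(f).$$
Under the laws $\mathbf P_u$, the variables $N_1/(u+1)$ are uniformly integrable, being averages of identically distributed integrable variables. The variables $|\Xi|/(u+1)$ are tight by Lemma 3.2. So $x\Delta(u,x)/(u+1)\to2\mu^\circ(f)$ as $\varepsilon\to0$, uniformly over $u+1\le\varepsilon x$. The remaining terms of (13) contribute $O(1/(\varepsilon x))$.

Let $\psi(x)=\sum_{u+1\le x}(u+1)\pi^\star(u)$. By (3), $\psi(x)\asymp\log x$ and $\psi(2x)-\psi(x)=O(1)$. Thus
$$\mathbf E_0\big[1-e^{-\Xi(f)/x}\big]=\bar\sigma\,x^{-1}\psi(x)\,\big(2\mu^\circ(f)+o(1)\big).$$
Take $x=n\psi(n)$, for which $\psi(x)\sim\psi(n)$. As before, $\Lambda_n/(n\psi(n))\to2\mu^\circ$ in law, hence in probability. ∎

### 3.4 Proof of Proposition 2.4

The integral of $2w-1$ under $\hat M_n$ is $(n-L^n_0)/t_n$, which tends to $0$. By (12), all limit points of $M_n$ lie in $\mathcal B$.

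For the converse, fix $\mu\in\mathcal B$ and $\varepsilon\in(0,1)$. We first prove that, for all large $x$,
$$\mathbf P_0\big(|\Xi|\ge x,\ \operatorname{dist}(\bar\Xi,\mu)<\varepsilon\big)\ge cx^{-\kappa}.\tag{17}$$

*Step 1: reaching height $x$.* Let $\tau=\inf\{k\ge0:\Pi_k\ge2x\}$, and let $\tilde{\mathbb P}$ make all the $\omega_k$ independent with the tilted law. Under $\tilde{\mathbb P}$, $\log\Pi_k$ is a random walk with finite positive mean. So its overshoots are tight and $\sum_{k\ge0}\Pi_k^{-1}<\infty$. Its mean number of visits to a unit interval is bounded, whence $\tilde{\mathbb E}\sum_{0\le k<\tau}\Pi_k\le Cx$.

There is thus $B\ge1$ such that, for all $x\ge1$, the event
$$E=\Big\{\tau<\infty,\ \sum_{k=0}^\tau\Pi_k\le Bx,\ \sum_{k=0}^\tau\Pi_k^{-1}\le B\Big\}$$
has $\tilde{\mathbb P}(E)\ge1/2$. Then $\mathbb P(E)=\tilde{\mathbb E}[\Pi_\tau^{-\kappa};E]\ge(Bx)^{-\kappa}/2$.

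Fix $\omega\in E$, and let $Y_k$ count the descendants of the first immigrant. Then $E_\omega Y_\tau=\Pi_\tau$ and
$$E_\omega(Y_\tau/\Pi_\tau)^2=1+\sum_{k=1}^\tau(\Pi_{k-1}^{-1}+\Pi_k^{-1})\le2B.$$
The Paley–Zygmund inequality gives $P_\omega(Y_\tau\ge x)\ge1/(8B)$.

Since $E_\omega(Z_k+1)=\Pi_k\sum_{j=0}^k\Pi_j^{-1}$, we have $E_\omega\sum_{k\le\tau}N_k\le2B^2x$. With $A=32B^3$, the sum $\sum_{k\le\tau}N_k$ exceeds $Ax$ with probability at most $1/(16B)$. As $Y_\tau>0$ implies $\tau<\sigma$, we conclude that
$$\mathbf P_0\Big(\tau<\sigma,\ Z_\tau\ge x,\ \sum_{k\le\tau}N_k\le Ax\Big)\ge cx^{-\kappa}.$$

*Step 2: shaping the trap.* Let $R=4A/\varepsilon$. By Lemmas 3.2 and 3.3,
$$\liminf_{u\to\infty}\mathbf P_u\big(|\Xi|>Ru,\ \operatorname{dist}(\bar\Xi,\mu)<\varepsilon/2\big)>0.$$
The strong Markov property at $\tau$ and (10) now give (17).

*Step 3: limit points.* As for real sums with infinite mean (Kesten, 1970), one term will infinitely often dominate the past. Put $s_j=|\Xi_1|+\dots+|\Xi_j|$. Since $\mathbf E[1-e^{-s_j/x}]\le j\,\mathbf E_0[1-e^{-|\Xi|/x}]$, the bound (15) shows that $s_j^\kappa/(j\log j)$, $j\ge2$, is tight.

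This forces $\sum_js_j^{-\kappa}=\infty$ almost surely. Indeed, if the sum were bounded on an event $E'$ of positive probability, tightness would give $\mathbf E[s_j^{-\kappa};E']\ge c/(j\log j)$, a contradiction.

By (17) and Lévy's conditional Borel–Cantelli lemma, almost surely there are infinitely many $j$ with $|\Xi_j|\ge s_{j-1}/\varepsilon$ and $\operatorname{dist}(\bar\Xi_j,\mu)<\varepsilon$. For these $j$, (10) and (11) give $\operatorname{dist}(M_{r_j},\mu)\le3\varepsilon+o(1)$. Let $\mu$ range over a countable dense subset of $\mathcal B$ and $\varepsilon$ over a sequence tending to zero. This proves the first claim.

*Step 4: fixed $n$.* Let $\kappa<1$ and $J=\lfloor n/(2\bar\sigma)\rfloor$. Then $r_J\le n\le r_{3J}$ with probability tending to one. By (15), there is $A'$ with $\mathbf P(s_{3J}\le A'J^{1/\kappa})\ge1/2$ for all $J\ge1$.

For $i\le J$, consider the event that $|\Xi_i|\ge A'J^{1/\kappa}/\varepsilon$, that $\operatorname{dist}(\bar\Xi_i,\mu)<\varepsilon$, and that the other blocks among the first $3J$ have total mass at most $A'J^{1/\kappa}$. These $J$ events are disjoint, and by (17) each has probability at least $c/J$. By (10) and (11), $\liminf_n\mathbf P(\operatorname{dist}(M_n,\mu)<4\varepsilon)>0$. ∎

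### 3.5 Proof of Proposition 2.6

For $S=\{a_1<\dots<a_m\}\subset(0,1)$, the *cell* $C_j$ is the set of $w\in[0,1]$ with $d(w|a_j)<d(w|a_i)$ for all $i\ne j$. The differences $d(w|a)-d(w|b)$ are affine in $w$. So $C_j$ is a relatively open interval containing $a_j$, and consecutive cells are separated by a single boundary point.

The first lemma is the usual centroid condition of quantization theory (Graf and Luschgy, 2000; Banerjee et al., 2005).

**Lemma 3.4.** *Let $\mu$ be carried by $(0,1)$ and have more than $m$ support points. A $\mu$-optimal set consists of $m$ points of $(0,1)$. Its cells have positive mass and together carry $\mu$, and the mean of $\mu$ on $C_j$ is $a_j$.*

*Proof.* If $\bar w$ is the mean of $\mu$ on a set $C$ of positive mass, then
$$\int_Cd(w|a)\,\mathrm d\mu=\int_Cd(w|\bar w)\,\mathrm d\mu+\mu(C)\,d(\bar w|a).\tag{18}$$
Assign each $w$ measurably to a point $a$ of the optimal set minimizing $d(w|a)$. By (18) and optimality, each class of positive mass has its assigned point as mean.

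If fewer than $m$ classes had positive mass, one of them would not reduce to an atom. Splitting it at its mean would lower $D$, by (18). So there are $m$ such classes. Finally, a boundary point of positive mass could be assigned to either neighbour, and the two choices would give different means. ∎

**Lemma 3.5.** *Let $f$ be bounded and measurable, and not $\nu^\star$-almost everywhere equal to a constant multiple of $2w-1$. Then $\Lambda(f)$ is a non-degenerate strictly $\kappa$-stable variable. In particular it has no atom.*

*Proof.* By (7), it suffices to rule out that $V(f)=0$ almost surely. In that case $W_0(f)$ equals a constant $\zeta$, since $W_0$ is independent of $W_{-\infty}-W_0$. Then $W_1(f)=\rho_1\zeta$, so $\zeta=(1+\rho_1)f(\omega_1)+\rho_1\zeta$. This means $f(\omega_1)=\zeta(2\omega_1-1)$. ∎

Almost surely $\Lambda$ is carried by $(0,1)$ and has support $K$, so Lemma 3.4 applies to it. By Lemma 3.3, the sequence $(\bar V_i)$ is almost surely dense in $\mathcal B$.

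Put $\Lambda^i=\Lambda-y_iV_i$. The Poisson intensity has no atom, so the Mecke formula (Last and Penrose, 2018, Theorem 4.1) has the following consequence.

(∗) If $E(\xi,V)\subset(0,\infty)$ is a countable set depending measurably on $(\xi,V)$, then almost surely $y_i\notin E(\Lambda^i,V_i)$ for all $i$.

Suppose that $S=\{a_1<\dots<a_m\}$ and $S'=\{a'_1<\dots<a'_m\}$ are distinct $\Lambda$-optimal sets, with cells $C_j$ and $C'_l$. We derive a contradiction outside a null event.

*Step 1: $h_S-h_{S'}=\zeta(2w-1)$ on $K$ for some $\zeta$.* The function $y\mapsto\Phi(\Lambda^i+yV_i)$ is concave. By (∗), it is differentiable at $y_i$ for every $i$. The affine function $y\mapsto D(\Lambda^i+yV_i,S)$ lies above it and touches it at $y_i$, and the same holds for $S'$. So the two slopes agree: $V_i(h_S-h_{S'})=0$ for all $i$.

By density, $\mu(h_S-h_{S'})=0$ for all $\mu\in\mathcal B$. Testing against balanced measures with one or two atoms gives the claim.

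*Step 2: $\zeta\ne0$.* Let $j$ be the first index with $a_j\ne a'_j$, say $a_j<a'_j$. By Lemma 3.4 there is $w\in K\cap C_j$ with $w\le a_j$. For $l<j$ we have $d(w|a_j)<d(w|a'_l)$, because $a'_l=a_l$. The same inequality holds for $l\ge j$, because $d(w|\cdot)$ is strictly increasing on $[w,1)$. Hence $h_S(w)<h_{S'}(w)$.

*Step 3: reduction to countably many partitions.* Suppose that $K\cap C_j\cap C'_l$ has at least two points. Then the affine identity $d(w|a_j)-d(w|a'_l)=\zeta(2w-1)$ holds for all $w$. Taking $w=1$ and $w=0$ gives
$$a'_l=e^\zeta a_j,\qquad 1-a'_l=e^{-\zeta}(1-a_j).$$
As $\zeta\ne0$, these equations determine $(a_j,a'_l)$. So there is at most one such pair $(j,l)$.

It follows that $K$ cannot accumulate from both sides at a cell boundary of $S$ or $S'$. The boundaries carry no mass. Each can therefore be moved to a rational point outside $K$ without changing the restriction of $\Lambda$ to any cell.

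Let $\mathcal P$ be the countable family of partitions of $K$ into $m$ non-empty pieces by rational cuts outside $K$. For $P\in\mathcal P$ and a finite measure $\xi$ on $K$, put
$$\Phi_P(\xi)=\sum_{C\in P}\min_{a\in[0,1]}\int_Cd(w|a)\,\mathrm d\xi=\sum_{C\in P}\xi(C)H(\bar w_C)-\xi(H),$$
where $\bar w_C$ is the mean of $\xi$ on $C$. The sets $S$ and $S'$ give partitions $P,P'\in\mathcal P$ with $\Phi_P(\Lambda)=\Phi_{P'}(\Lambda)$. These partitions differ, since their sets of means are $S$ and $S'$.

*Step 4: $\Phi_P=\Phi_{P'}$ on $\mathcal B$.* The function $y\mapsto(\Phi_P-\Phi_{P'})(\Lambda^i+yV_i)$ is real analytic on $(0,\infty)$ and vanishes at $y_i$. Apply (∗) to the isolated zeros of these functions, for all pairs in $\mathcal P$ at once. It shows that the function vanishes identically, for every $i$.

The functionals $\Phi_P$ and $\Phi_{P'}$ are homogeneous and weakly continuous. Dividing by $y$ and letting $y\to\infty$ gives $\Phi_P(V_i)=\Phi_{P'}(V_i)$. The claim follows by density.

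*Step 5: the contradiction.* A finite subset of $K$ with points on both sides of $1/2$ is the support of some $\mu\in\mathcal B$. By (18), strictly refining the partition induced on this subset strictly lowers $\Phi_P(\mu)$. So neither of $P,P'$ strictly refines the other on such a subset. In particular, two points on strictly opposite sides of $1/2$ are together in $P$ if and only if they are together in $P'$.

After exchanging $P$ and $P'$ if necessary, there are $w<w'$ in $K$ that are together in $P$ but not in $P'$. They do not lie on strictly opposite sides of $1/2$. The rest of the argument is symmetric under reflection about $1/2$, so assume $w<w'\le1/2$.

Take any $z\in K$ with $z>1/2$. The two partitions induced on $\{w,w',z\}$ are incomparable, so they are $\{w,w'\},\{z\}$ and $\{w\},\{w',z\}$. The pair $w',z$ then forces $w'=1/2$. Evaluate both functionals at the balanced measure
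$$(z-\tfrac12)\,\delta_w+y\,\delta_{1/2}+(\tfrac12-w)\,\delta_z$$
and let $y\to\infty$. This gives
$$\frac{d(w|\frac12)}{\frac12-w}=\frac{d(z|\frac12)}{z-\frac12}.$$
The function $d(\cdot|\frac12)$ is symmetric, strictly convex and zero at $1/2$. Hence $z=1-w$, and $K$ has only one point above $1/2$.

Now $1/2$ and $z$ are together in $P'$ but not in $P$. The reflected argument shows that $K$ has only one point below $1/2$. Thus $K=\{w,1/2,1-w\}$, contrary to Assumption II. This proves uniqueness.

*Step 6: no atom.* Suppose that $\mathbf P(S(M)=S)>0$ for a fixed $S$. A fixed Borel set almost surely has positive $\Lambda$-mass if it has positive $\nu^\star$-mass, and zero $\Lambda$-mass otherwise. By Lemma 3.4, the cells of $S$ have positive $\nu^\star$-mass and together carry $\nu^\star$.

As $\nu^\star\notin\mathcal M_m$, some $f(w)=(w-a_j)\mathbf 1_{C_j}(w)$ is not $\nu^\star$-almost everywhere zero. By Lemma 3.4, $\Lambda(f)=0$ with positive probability. Lemma 3.5 then gives $f=\zeta(2w-1)$ almost everywhere, with $\zeta\neq0$. So $C_j$ contains $\nu^\star$-almost every point other than $1/2$. Being an interval, it contains $1/2$ as well. Hence $\nu^\star(C_j)=1$, which contradicts $m\ge2$. ∎

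### 3.6 Proofs of Theorem 2.5 and Corollary 2.7

*The weights.* The map $p\mapsto\tilde\pi^\star(g_{S,p})$ is upper semicontinuous by Fatou's lemma. By (8), it is finite when all $p_j$ are positive. It is strictly concave where finite, because $\tilde\pi^\star>0$ and the numbers $\sum_jp_ja_j^{u+1}$, $u\ge0$, determine $p$. So $p(S)$ exists and is unique.

Suppose that along a subsequence $\hat S_n$ tends to an $m$-point set $S\subset(0,1)$, and the fitted weights $\hat p_n$ tend to $p$. For any probability vector $q$ with positive entries, Lemma 3.1 and Definition 1.1 give
$$\tilde\pi^\star(g_{S,p})\ge\limsup\tilde\pi_n(g_{\hat S_n,\hat p_n})\ge\liminf\tilde\pi_n(g_{\hat S_n,q})\ge\tilde\pi^\star(g_{S,q}).$$
Mixing an arbitrary $q$ with a proportion $\delta$ of uniform weights lowers $g_{S,q}$ by at most $-\log(1-\delta)$. So $p=p(S)$. The same argument with $\tilde\pi^\star$ in place of $\tilde\pi_n$ shows that $S\mapsto p(S)$ is continuous.

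We also claim that
$$\nu^\star(C_j)>0\quad\Longrightarrow\quad p_j(S)>0.\tag{19}$$
Choose a compact interval $C'\subset C_j$ whose interior has positive $\nu^\star$-mass. If $p_j=0$, then $g_{S,p}(u,v)\le-c(u+1)$ whenever $(u+1)/(u+v+1)\in C'$. By the law of large numbers, the $Q^\star(u,\cdot)$-probability of this event is bounded below for large $u$. As $\pi^\star$ has infinite mean, $\tilde\pi^\star(g_{S,p})=-\infty$. This proves (19).

Let $\mathcal G$ be the set of triples $(\mu,S,\nu)$ such that $S$ is $\mu$-optimal, $\nu(S)=1$, and $\nu=\nu_S$ whenever $S$ consists of $m$ points of $(0,1)$. By the above and Proposition 2.2, $\mathcal G$ is compact, and the distance from $(M_n,\hat S_n,\hat\nu_n)$ to $\mathcal G$ tends to zero almost surely.

*Point i).* Let $S$ be as in the statement. Each of its cells is a neighbourhood of a point of $K$, so $\nu_S$ has support $S$ by (19). Choose $\mu\in\mathcal B$ with support $S$. Then $\Phi(\mu)=0$, and $S$ is the only $\mu$-optimal set. Thus $(\mu,S,\nu_S)$ is the only point of $\mathcal G$ above $\mu$.

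By compactness, for each neighbourhood $U$ of $\nu_S$ there is a neighbourhood $U'$ of $\mu$ such that, almost surely for large $n$, $M_n\in U'$ implies $\hat\nu_n\in U$. Proposition 2.4 gives the claims about $\nu_S$.

Now take $w\in(K\cap(0,1))\setminus S$ and $\mu'\in\mathcal B$ with support $S\cup\{w\}$. By Lemma 3.4, $S$ is not $\mu'$-optimal. So $\hat\nu_n$ also has a limit point carried by an $m$-point set other than $S$. This limit point differs from $\nu_S$, and $\hat\nu_n$ does not converge.

*Point ii).* Any subsequential limit law of $(M_n,\hat S_n,\hat\nu_n)$ is carried by $\mathcal G$. Its first marginal is the law of $M$, by Proposition 2.3. By Proposition 2.6, it is the law of $(M,S(M),\nu_{S(M)})$. Each cell of $S(M)$ is open and meets $K$, so $\nu_{S(M)}$ has support $S(M)$ by (19). Its law therefore has no atom. ∎

*Proof of Corollary 2.7.* Choose $S_0=\{a_1<\dots<a_m\}\subset K\cap(0,1)$ with $a_m=1/2$. By (19), $\int\frac a{1-a}\,\nu_{S_0}(\mathrm da)<1$. By continuity of $p(\cdot)$, this remains true for the set $S\subset K$ obtained by moving $a_m$ slightly to the right.

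A member of $\mathcal M_m$ close to $\nu_S$ has its atoms and weights close to those of $\nu_S$, so it satisfies the same inequality. This inequality is Solomon's criterion for a strictly negative speed. Apply Theorem 2.5 i) to $S$. ∎

### 3.7 Proof of Theorem 2.8

*Point i).* We follow the argument of Wald (1949). For every $\nu$ on $[0,1]$ we have $\binom{u+v+1}{v}e^{\phi_\nu(u,v)}\le1$, while for $\nu=\lambda$ this quantity equals $1/(u+v+2)$. Hence $\phi_\nu-\phi_\lambda\le\chi$. In particular $\mathcal K(\lambda)<\infty$, and $\mathcal K(\nu)=\mathcal K(\lambda)-\tilde\pi^\star(\phi_\nu-\phi_\lambda)$.

Let $\nu'$ be in the closure of $\mathcal M^+$. So is $\nu'_\delta=(1-\delta)\nu'+\delta\lambda$. Since $\ell_n$ is weakly continuous, $\ell_n(\tilde\nu_n)\ge\ell_n(\nu'_\delta)-\sqrt n$. Moreover $\phi_{\nu'_\delta}-\phi_\lambda\ge\log\delta$.

If $\tilde\nu_n\to\nu$ along a subsequence, apply Lemma 3.1 to $\phi_{\tilde\nu_n}-\phi_\lambda$ and to $\phi_\lambda-\phi_{\nu'_\delta}$. This gives
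$$\mathcal K(\nu)\le\mathcal K(\nu'_\delta)\le\mathcal K(\nu')-\log(1-\delta).$$
Let $\delta\to0$.

*Point ii).* By (3) and the Borel–Cantelli lemma, $L_x\le x^{2/\kappa}$ for large $x$. So eventually $n+t_n\le J:=\lceil n^{2+2/\kappa}\rceil$.

Let $\delta=(m+1)/J$. For any probability vector $q$ of length at most $m+1$, there is a probability vector $q'\ge(1-\delta)q$ with entries in $J^{-1}\mathbb Z$: round $(1-\delta)q$ up, and add the missing mass to one entry. Apply this to the weights of a law in $\mathcal M^+$, and to $(a,1-a)$ for each of its atoms $a$.

The resulting law belongs to a deterministic family $\mathcal N_n$ of at most $(J+1)^{2m+1}$ laws on $[0,1]$. Its criterion is smaller by at most $(n+t_n)|\log(1-\delta)|\le C$.

For any $\nu$, the kernel $\binom{u+v}ve^{\phi_\nu(u,v)}$ is sub-Markovian, so $\mathbf E\,e^{\ell_n(\nu)-\ell_n(\nu^\star)}\le1$. Therefore
$$\mathbf P\Big(\max_{\mathcal N_n}\ell_n>\ell_n(\nu^\star)+\tfrac12\sqrt n\Big)\le(J+1)^{2m+1}e^{-\sqrt n/2},$$
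which is summable. Almost surely, for large $n$,
$$\sup_{\mathcal M^+}\ell_n\le\ell_n(\nu^\star)+\tfrac12\sqrt n+C\le\ell_n(\hat\nu_n)+\sqrt n.\qquad∎$$

### 3.8 Proof of Proposition 2.9

For $a<1/2$ we have $D(\mu,\{a,1-a\})=\int d(\gamma(w)|a)\,\mathrm d\mu$. By (18), applied to the image of $\mu$ under $\gamma$, the unique minimizer in $\Theta$ is $\mathrm{pr}(\mu(\gamma))$. Proposition 2.2 yields
$$\hat a_n-\mathrm{pr}(M_n(\gamma))\to0\quad\text{almost surely.}$$
The three limit statements now follow from Propositions 2.3 and 2.4, since $\mu^\circ(\gamma)=\frac12\mathbb E\min(1,\rho_0)$. These propositions also show that the law of $M$ has support $\mathcal B$, so the law of $M(\gamma)$ has support $I$.

The set $K$ has at least three points, including points on both sides of $1/2$. Hence $\gamma$ is not affine on $K$. Testing against balanced measures with one or two atoms shows that $\mu(\gamma)$ is not constant on $\mathcal B$. So $I$ has positive length.

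By Lemma 3.5, $\Lambda(\gamma-z)$ is non-degenerate and strictly $\kappa$-stable for every $z$. By (7), its skewness parameter is
$$\beta_z=\frac{c_+(z)-c_-(z)}{c_+(z)+c_-(z)}.$$
Such a variable has no atom, and is positive with probability $\frac12+\frac1{\pi\kappa}\arctan(\beta_z\tan\frac{\pi\kappa}2)$ (Zolotarev, 1986). Finally, $M(\gamma)-z$ has the same sign as $\Lambda(\gamma-z)$. This gives continuity and (9). ∎

## References

Banerjee, A., Merugu, S., Dhillon, I. S. and Ghosh, J. (2005). Clustering with Bregman divergences. *J. Mach. Learn. Res.* 6.

Banfield, J. D. and Raftery, A. E. (1993). Model-based Gaussian and non-Gaussian clustering. *Biometrics* 49.

Basrak, B. and Kevei, P. (2022). Limit theorems for branching processes with immigration in a random environment. *Extremes* 25. arXiv:2002.00634.

Basrak, B. and Segers, J. (2009). Regularly varying multivariate time series. *Stochastic Process. Appl.* 119.

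Comets, F., Falconnet, M., Loukianov, O., Loukianova, D. and Matias, C. (2014). Maximum likelihood estimator consistency for a ballistic random walk in a parametric random environment. *Stochastic Process. Appl.* 124. arXiv:1210.6328.

Comets, F., Falconnet, M., Loukianov, O. and Loukianova, D. (2016). Maximum likelihood estimator consistency for recurrent random walk in a parametric random environment with finite support. *Stochastic Process. Appl.* 126. arXiv:1404.2551.

Comets, F., Loukianov, O. and Loukianova, D. (2022). Limit of the environment viewed from Sinaï's walk. arXiv:2209.00101.

Davis, R. A. and Resnick, S. I. (1996). Limit theory for bilinear processes with heavy-tailed noise. *Ann. Appl. Probab.* 6.

Diel, R. and Lerasle, M. (2018). Non parametric estimation for random walks in random environment. *Stochastic Process. Appl.* 128. arXiv:1606.03848.

Enriquez, N., Sabot, C., Tournier, L. and Zindy, O. (2013). Quenched limits for the fluctuations of transient random walks in random environment on $\mathbb Z$. *Ann. Appl. Probab.* 23. arXiv:1012.1959.

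Falconnet, M., Gloter, A. and Loukianova, D. (2014). Maximum likelihood estimation in the context of a sub-ballistic random walk in a parametric random environment. arXiv:1405.2880.

Falconnet, M., Loukianova, D. and Matias, C. (2014). Asymptotic normality and efficiency of the maximum likelihood estimator for the parameter of a ballistic random walk in a random environment. *Math. Methods Statist.* 23. arXiv:1302.0425.

Goldie, C. M. (1991). Implicit renewal theory and tails of solutions of random equations. *Ann. Appl. Probab.* 1.

Graf, S. and Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions.* Springer.

Grincevičius, A. K. (1975). One limit distribution for a random walk on the line. *Lithuanian Math. J.* 15.

Huber, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. *Proc. Fifth Berkeley Symp.* 1.

Kesten, H. (1970). The limit points of a normalized random walk. *Ann. Math. Statist.* 41.

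Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Math.* 131.

Kesten, H., Kozlov, M. V. and Spitzer, F. (1975). A limit law for random walk in a random environment. *Compositio Math.* 30.

Lamperti, J. (1958). An occupation time theorem for a class of stochastic processes. *Trans. Amer. Math. Soc.* 88.

Last, G. and Penrose, M. (2018). *Lectures on the Poisson Process.* Cambridge University Press.

Mikosch, T. and Wintenberger, O. (2014). The cluster index of regularly varying sequences with applications to limit theory for functions of multivariate Markov chains. *Probab. Theory Related Fields* 159.

Peterson, J. and Samorodnitsky, G. (2013). Weak quenched limiting distributions for transient one-dimensional random walk in a random environment. *Ann. Inst. H. Poincaré Probab. Statist.* 49. arXiv:1011.6366.

Solomon, F. (1975). Random walks in a random environment. *Ann. Probab.* 3.

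Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* 20.

White, H. (1982). Maximum likelihood estimation of misspecified models. *Econometrica* 50.

Zolotarev, V. M. (1986). *One-Dimensional Stable Distributions.* American Mathematical Society.
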